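\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Lt}{\mathcal{L}^2(\pi)}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Var}{\operatorname{Var}_\pi}

\title{\bf Time-uniform Hoeffding inequalities for continuous-time Markov chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a continuous-time Markov chain (CTMC), not necessarily reversible, with invariant distribution $\pi$ and $\Lt$-spectral gap $\lambda$. For $g:E\to[a,b]$ and $\alpha,x>0$, we prove that
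\[
\PP_\pi\left(\exists\, t\ge0:\ \int_0^t\big(g(X_s)-\pi(g)\big)\dd s\ge x+\alpha t\right)\le\exp\left\{-\frac{4\lambda\alpha x}{(b-a)^2}\right\}.
\]
This strengthens the Hoeffding inequality of Liu, Liu and Zhou from one time to all times, with no change in its right-hand side. Neither the exponent nor the prefactor $1$ can be improved. We also determine the best constant in Hoeffding's lemma at arbitrary stopping times. The proofs rest on an energy inequality in the level variable and on an obstacle problem, and they apply on general state spaces. Finally, we show that the spectral gap can be replaced by the larger singular-value gap at the cost of a factor $3$.
\end{abstract}

\section{Introduction}

Let $X_1,X_2,\ldots$ be independent random variables with values in $[a,b]$ and mean $m$. Hoeffding's inequality \cite{Hoeffding} says that their $n$th average exceeds $m+\varepsilon$ with probability at most $\exp\{-2n\varepsilon^2/(b-a)^2\}$. Ville's inequality for nonnegative supermartingales gives the stronger statement
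\begin{equation}\label{iid}
\PP\left(\exists\, n\ge1:\ \sum_{i=1}^n(X_i-m)\ge x+\alpha n\right)\le\exp\left\{-\frac{8\alpha x}{(b-a)^2}\right\},\qquad \alpha,x>0.
\end{equation}
Bounds of this kind remain valid when the sample size is chosen by looking at the data. They are the basis of sequential tests and confidence sequences; see \cite{RS,Howard}.

For discrete-time Markov chains, bounds at a fixed time in terms of the spectral gap go back to Gillman \cite{Gillman} and Lezaud \cite{Lezaud}. Le\'on and Perron \cite{LP} found the optimal exponent for finite reversible chains by comparison with a two-state chain. Miasojedow \cite{Mia} and Fan, Jiang and Sun \cite{FJS} treated general state spaces.

In continuous time, Liu, Liu and Zhou \cite[Theorem 2.1]{LLZ} proved that a CTMC with spectral gap $\lambda$ and a regular symmetrized $Q$-matrix satisfies
\begin{equation}\label{LLZ}
\PP_\pi\left(\frac1t\int_0^tg(X_s)\dd s-\pi(g)\ge\varepsilon\right)\le\exp\left\{-\frac{\lambda t\varepsilon^2}{(b-a)^2}\right\}.
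\end{equation}
For general Markov processes, this bound is also contained in the work of Guillin, L\'eonard, Wu and Yao \cite[Section 3]{GLWY}, which builds on Wu's Feynman--Kac estimate \cite{Wu}. More recently, Huang and Li \cite{HL} and Zhu \cite{Zhu} obtained Bernstein-type bounds in which $\lambda$ is replaced by the singular-value gap studied by Chatterjee \cite{Chatterjee}. All these results concern one deterministic time.

Maximal inequalities for Markov chains have been derived from the exponential martingale of a tilted Perron eigenfunction; see Duffield \cite{Duffield}, Palmowski and Rolski \cite{PR} and Moulos \cite{Moulos}. Their prefactors involve ratios of values of that eigenfunction, so they require more information than the gap. Kevei and Mason \cite{KM} convert fixed-time bounds into maximal ones for general dependent sequences, with a loss in both the exponent and the prefactor.

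In this paper we show that the spectral gap alone gives the exact analogue of \eqref{iid} (Theorem \ref{thm-main}). In fact, the two-state chain has the largest crossing probability, up to a shift of the line by $0.3(b-a)/\lambda$ (Theorem \ref{thm-line}). We then prove Hoeffding's lemma at arbitrary stopping times and identify its best constant, which is larger than $1$ (Theorem \ref{thm-stop}). To our knowledge these results are new even for finite chains.

Section \ref{sec2} states the results, and Section \ref{sec3} proves them. Section \ref{sec4} extends the main inequality to processes that have only a singular-value gap.

\section{Main Results}\label{sec2}

Let $\{X_t,t\ge0\}$ be a time-homogeneous Markov process on a measurable space $E$, progressively measurable with respect to its filtration, with invariant probability distribution $\pi$. We assume that its transition semigroup $P_t$ is strongly continuous on $\Lt$, and denote the generator by $(\cA,\cD(\cA))$. This covers every irreducible, positive recurrent CTMC with a regular $Q$-matrix, as well as the jump processes of \cite[Section 4]{LLZ}. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $\Lt$. For a bounded measurable function $g$, put
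\[
S_t=\int_0^t\big(g(X_s)-\pi(g)\big)\dd s.
\]

\begin{definition}
The process has $\Lt$-spectral gap $\lambda$ if
\[
\lambda:=\inf\{-\langle\cA f,f\rangle:\ f\in\cD(\cA),\ \|f\|=1,\ \pi(f)=0\}>0.
\]
\end{definition}

For a CTMC this is the quantity $\lambda(Q)$ of \cite{LLZ}. Equivalently, $\lambda$ is the largest number such that $\|P_tf\|\le e^{-\lambda t}\|f\|$ for all $t\ge0$ whenever $\pi(f)=0$.

\begin{theorem}\label{thm-main}
Suppose that $X_t$ has spectral gap $\lambda$. For every measurable $g:E\to[a,b]$ and all $\alpha,x>0$,
\begin{equation}\label{main}
\PP_\pi\left(\exists\, t\ge0:\ S_t\ge x+\alpha t\right)\le\exp\left\{-\frac{4\lambda\alpha x}{(b-a)^2}\right\}.
\end{equation}
\end{theorem}

Taking $\alpha=\varepsilon/2$ and $x=\varepsilon t/2$ gives the following corollary. It contains \eqref{LLZ} and needs no assumption on the symmetrized $Q$-matrix.

\begin{corollary}\label{cor-max}
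Under the same assumptions, for all $t,\varepsilon>0$,
\[
\PP_\pi\left(\sup_{s\le t}S_s\ge\varepsilon t\quad\text{or}\quad\exists\, s\ge t:\ \frac1s\int_0^sg(X_r)\dd r-\pi(g)\ge\varepsilon\right)\le\exp\left\{-\frac{\lambda t\varepsilon^2}{(b-a)^2}\right\}.
\]
\end{corollary}

Theorem \ref{thm-main} follows from a finer bound that takes the mean into account. In the rest of this section we normalize $[a,b]=[0,1]$ and write $p=\pi(g)\in(0,1)$ and $q=1-p$.

\begin{theorem}\label{thm-line}
Suppose that $X_t$ has spectral gap $\lambda$. Let $0<\alpha<q$, $\ell=p+\alpha$ and
\[
d=\tfrac65\sqrt{1-\ell}\,\big(1-\sqrt{1-\ell}\big)\le0.3.
\]
Then, for all $x>0$,
\begin{equation}\label{line}
\PP_\pi\left(\exists\, t\ge0:\ S_t\ge x+\alpha t\right)\le\frac p\ell\exp\left\{-\frac{\alpha\,(\lambda x-d)_+}{\ell(1-\ell)}\right\}.
\end{equation}
\end{theorem}

\begin{remark}
The right-hand side of \eqref{main} is exactly the probability that a Brownian motion with variance parameter $(b-a)^2/(2\lambda)$ reaches the line. Example \ref{ex-two} below shows that neither the constant $4$ nor the prefactor $1$ can be improved. It also shows that \eqref{line} is optimal for all values of the parameters, apart from the shift $d$.
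\end{remark}

We turn to stopping times. For $\theta,z>0$, define
\[
\Lambda(\theta)=\frac{\theta-\lambda+\sqrt{(\lambda-\theta)^2+4\lambda\theta p}}{2},\qquad
K(z)=(1+z)\left(2+\frac2z\right)^{z/(2+z)}.
\]
The number $\Lambda(\theta)$ is the largest eigenvalue of $Q+\theta g$ for the two-state chain of Example \ref{ex-two}. No smaller rate is therefore possible in \eqref{stop}.

\begin{theorem}\label{thm-stop}
Suppose that $X_t$ has spectral gap $\lambda$. For every stopping time $\tau$ and every $\theta>0$,
\begin{equation}\label{stop}
\EE_\pi\left[\exp\left\{\theta\int_0^\tau g(X_s)\dd s-\Lambda(\theta)\tau\right\};\ \tau<\infty\right]\le K\left(\frac{\Lambda(\theta)}{\lambda}\right).
\end{equation}
For each choice of $p$, $\theta$ and $\lambda$, the constant on the right is the best possible, even among finite irreducible CTMCs, indicator functions and hitting times. Moreover, for every real $\theta\neq0$,
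\begin{equation}\label{stop2}
\EE_\pi\left[\exp\left\{\theta S_\tau-\frac{\theta^2\tau}{4\lambda}\right\};\ \tau<\infty\right]\le K\left(\frac{|\theta|}{\lambda}\right).
\end{equation}
\end{theorem}

\begin{remark}
At deterministic times, \eqref{stop} holds with constant $1$ by Wu's estimate \cite{Wu}. Thus $K$ is the exact cost of optional stopping. It satisfies $K(z)=1+\frac z2\log\frac1z+O(z)$ as $z\to0$. Since $K>1$, Theorem \ref{thm-main} does not follow from \eqref{stop2} by Ville's argument, and it needs a separate proof.
\end{remark}

Inequality \eqref{stop2} can be integrated over $\theta$. The method of mixtures \cite{RS} then gives curved boundaries, such as the following.

\begin{corollary}\label{cor-mix}
Suppose that $X_t$ has spectral gap $\lambda$. For $0<\delta<1$ and $t_0\ge1/\lambda$,
\[
\PP_\pi\left(\exists\, t\ge0:\ S_t^2\ge\frac{t+t_0}{\lambda}\left[\log\frac1\delta+\frac12\log\frac{t+t_0}{t_0}\right]\right)\le\delta\left(1+\frac{5}{(\lambda t_0)^{1/4}}\right).
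\]
\end{corollary}

For Brownian motion with variance parameter $1/(2\lambda)$, the probability on the left equals $\delta$; see \cite{RS}.

\begin{example}[Two-State Chains]\label{ex-two}
Let $E=\{0,1\}$, $Q(0,1)=\lambda p$, $Q(1,0)=\lambda q$ and $g(i)=i$. The spectral gap is $\lambda$. With $h(1)=\ell/p$ and $h(0)=(1-\ell)/q$, the process
\[
h(X_t)\exp\left\{\frac{\lambda\alpha\,(S_t-\alpha t)}{\ell(1-\ell)}\right\}
\]
is a martingale with mean $1$. It is bounded until the line is reached, and tends to $0$ if the line is never reached. Almost surely the line can first be reached only in state $1$. Hence
\[
\PP_\pi\left(\exists\, t\ge0:\ S_t\ge x+\alpha t\right)=\frac p\ell\exp\left\{-\frac{\lambda\alpha x}{\ell(1-\ell)}\right\}.
\]
For $p=\frac12-\alpha$ this is $(1-2\alpha)e^{-4\lambda\alpha x}$. Letting $x\to\infty$ shows that the exponent in \eqref{main} is optimal, and letting $\alpha\to0$ shows that the prefactor is optimal.
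\end{example}

\begin{example}[The $M/M/1$ Queue]
With arrival rate $1$ and service rate $4$, the queue length has spectral gap $(\sqrt4-\sqrt1)^2=1$; see \cite[Example 2.2]{LLZ}. For any $g:E\to[0,1]$, inequality \eqref{LLZ} bounds by $e^{-5}$ the probability that the running average exceeds $\pi(g)+0.1$ at time $500$. By Corollary \ref{cor-max}, the same number bounds the probability that this ever happens from time $500$ onwards.
\end{example}

\section{Proofs of Theorems \ref{thm-main}--\ref{thm-stop}}\label{sec3}

By rescaling $g$ and time, we assume that $[a,b]=[0,1]$ and $\lambda=1$. We also assume $0<p<1$, since otherwise $S_t=0$ almost surely. The upper bounds use the gap only through the inequality
\begin{equation}\label{gap}
\langle f,\cA f\rangle\le-\Var(f),\qquad f\in\cD(\cA).
\end{equation}

Call a pair of positive numbers $(v_0,v_1)$ \emph{critical} if $qv_0-pv_1=v_0v_1$. Then $v_1<q$, and
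\begin{equation}\label{crit}
\frac p{1-v_1}=\frac{v_0}{v_0+v_1},\qquad\frac q{1+v_0}=\frac{v_1}{v_0+v_1}.
\end{equation}
To such a pair we associate the functions
\begin{equation}\label{V}
V=v_1g-v_0(1-g),\qquad h=\frac1{1-V}.
\end{equation}
We have $\pi(V)=-v_0v_1$. By \eqref{crit} and convexity, $\pi(h)\le1$, with equality if $g$ is an indicator. Define the bilinear and quadratic forms
\[
\cJ(f_1,f_2)=\pi(Vf_1f_2),\qquad\cJ(f)=\cJ(f,f),\qquad\cN(f)=\Var(f)-\cJ(f).
\]
Since $\pi(h)\le1$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{Npos}
\cN(f)=\pi\big((1-V)f^2\big)-\pi(f)^2\ge0.
\end{equation}
In particular, $\cN^{1/2}$ is a seminorm. Finally, put
\[
Z_t=\int_0^tV(X_s)\dd s,\qquad W=\sup_{t\ge0}Z_t.
\]

Subsection \ref{s31} derives an energy inequality for the law of $W$, and Subsection \ref{s32} uses it to prove Theorems \ref{thm-main} and \ref{thm-line}. Subsection \ref{s33} proves the upper bounds in Theorem \ref{thm-stop}, and Subsection \ref{s34} shows that the constant in \eqref{stop} is optimal.

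\subsection{The all-time maximum}\label{s31}

The kernel of $\cA$ consists of the constants, so the stationary process is ergodic. Hence $Z_t/t\to\pi(V)<0$ and $W<\infty$ almost surely. The first lemma is a version of the classical balance equations for fluid queues; compare \cite{Rogers}. It uses no other consequence of the gap.

\begin{lemma}\label{lem-W}
\begin{enumerate}
\item[(i)] Let $\phi:[0,\infty)\to\mathbb{R}$ be bounded, Lipschitz and piecewise $C^1$, with $\phi'$ defined arbitrarily at its finitely many corners. Then $u(i)=\EE_i[\phi(W)]$ belongs to $\cD(\cA)$, and
\[
\cA u(i)=-V(i)\,\EE_i[\phi'(W);\,W>0].
\]
\item[(ii)] $\EE_\pi[V(X_0);\,W>y]=0$ for every $y\ge0$.
\item[(iii)] $\PP_\pi(V(X_0)>0,\,W=0)=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
The process $W_t=\sup_{s\ge t}Z_s-Z_t$ has Lipschitz paths. Where $W_t>0$, the supremum is locally constant in $t$. Also, the derivative of a Lipschitz function vanishes almost everywhere on each of its level sets. Therefore
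\[
\phi(W_t)-\phi(W_0)=-\int_0^tV(X_s)\phi'(W_s)\mathbf 1_{\{W_s>0\}}\dd s.
\]
By the Markov property, $P_tu-u=\int_0^tP_su^\sharp\dd s$, where $u^\sharp$ is the claimed value of $\cA u$. Strong continuity now gives (i).

For (ii), take $\phi(z)=\min\{(z-y)_+,n\}$ and $\phi'=\mathbf 1_{(y,y+n]}$, use $\pi(\cA u)=0$, and let $n\to\infty$. For (iii), note that $Z'_t=V(X_t)$ for almost every $t$, and that $Z'_t>0$ forces $W_t>0$. The claim follows from Fubini's theorem and stationarity.
\end{proof}

For $y\ge0$, define $f(y)\in\Lt$ by
\[
f(y)(i)=e^y\,\PP_i(W>y).
\]
The map $y\mapsto f(y)$ is locally bounded and right-continuous. We treat the level $y$ as a time variable, as is customary for half-space problems in transport theory \cite{BSS}. Although the form $\cJ$ is indefinite, it is nonnegative on combinations of the vectors $f(y)$.

\begin{lemma}\label{lem-energy}
Let $F(y)=\int f(y+s)\,m(\mathrm ds)$, where $m$ is a finite signed measure with compact support in $[0,\infty)$. Then, for all $y\ge0$,
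\begin{equation}\label{energy}
0\le\cJ(F(y))\le\cJ(F(0))-2\int_0^y\cN(F(z))\dd z.
\end{equation}
\end{lemma}

\begin{proof}
Suppose first that $m$ has a density $\psi\in C_c^\infty(0,\infty)$. Apply Lemma \ref{lem-W}(i) to $\phi(z)=\int_0^ze^s\psi(s-y)\dd s$. Here $\EE_\cdot[\phi(W)]=F(y)$, and
\[
\EE_\cdot[\phi'(W);\,W>0]=\int_0^\infty(\psi+\psi')(s-y)f(s)\dd s=F(y)-F'(y).
\]
Thus $VF'=\cA F+VF$, and so
\[
\frac{\mathrm d}{\mathrm dy}\cJ(F)=2\langle F,\cA F\rangle+2\cJ(F).
\]
By \eqref{gap} the right-hand side is at most $-2\cN(F)$, which gives the upper bound. It is also at most $2\cJ(F)$, so $e^{-2y}\cJ(F(y))$ is nonincreasing. Its limit is $0$ because $W<\infty$, which gives the lower bound.

For general $m$, convolve $m$ with a smooth probability density supported in $(0,1/n)$. Then let $n\to\infty$, using right-continuity and dominated convergence.
\end{proof}

\subsection{Crossing a line}\label{s32}

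With $\alpha$, $\ell$ and $d$ as in Theorem \ref{thm-line}, set
\[
v_0=\frac\alpha{1-\ell},\qquad v_1=\frac\alpha\ell,\qquad\theta=v_0+v_1=\frac{\alpha}{\ell(1-\ell)},\qquad\sigma=\sqrt{1-\ell},\qquad L=\theta d.
\]
This pair is critical, and $Z_t=\theta(S_t-\alpha t)$. We shall use the identities
\begin{equation}\label{ids}
1+\frac{v_0}{v_1}=\frac1{\sigma^2},\qquad\frac56L\left(1+\frac1\sigma\right)=v_0.
\end{equation}
Fix $y_0\ge0$, and write
\[
\xi=f(0),\qquad\bar f=\frac1L\int_{y_0}^{y_0+L}f(y)\dd y.
\]

\begin{lemma}\label{lem-window}
We have $\cJ(\xi,\xi-\bar f)\ge\frac5{12}L\,\cN(\bar f)$.
\end{lemma}

\begin{proof}
For every $y\ge0$,
\[
2\cJ(\xi,\xi-f(y))=\cJ(\xi)-\cJ(f(y))+\cJ(f(y)-\xi).
\]
Applying Lemma \ref{lem-energy} to $f$ and to $f(\cdot+y)-f(\cdot)$, we obtain
\[
\cJ(\xi,\xi-f(y))\ge\int_0^y\cN(f(z))\dd z+\int_0^\infty\cN\big(f(z+y)-f(z)\big)\dd z.
\]
Average over $y\in[y_0,y_0+L]$, and denote the averages of the two integrals by $LI_1$ and $LI_2$. For $z,s\in[0,1]$, put $F_0(z)=f(Lz)$ and $F_1(s)=f(y_0+Ls)$. By Fubini's theorem,
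\[
I_1\ge\int_0^1(1-s)\cN(F_j(s))\dd s\quad(j=0,1),\qquad
I_2\ge\iint_{0<z<s<1}\cN\big(F_1(s)-F_0(z)\big)\dd z\dd s.
\]
Now decompose $\bar f=\int_0^1F_1(s)\dd s$ as
\[
\bar f=\int_0^1(1-s^2)F_1(s)\dd s+\frac12\int_0^1(1-z^2)F_0(z)\dd z+\iint_{0<z<s<1}s\big(F_1(s)-F_0(z)\big)\dd z\dd s.
\]
We have $\int_0^1(1-s^2)^2(1-s)^{-1}\dd s=\frac{11}{12}$ and $\iint_{0<z<s<1}s^2\dd z\dd s=\frac14$. The triangle and Cauchy--Schwarz inequalities therefore give
\[
\cN(\bar f)^{1/2}\le\frac32\sqrt{\frac{11}{12}I_1}+\sqrt{\frac14I_2}\le\sqrt{\frac{37}{16}(I_1+I_2)}.
\]
Since $\frac{16}{37}>\frac5{12}$, the lemma follows.
\end{proof}

\begin{lemma}\label{lem-mean}
If $g$ is an indicator, then $\pi(\xi)=p/\ell$ and $\pi(\bar f)\le p/\ell$.
\end{lemma}

\begin{proof}
Let $E_j=\{g=j\}$ for $j=0,1$. We have $\pi(h)=1$ and $Vh=h-1$, so $\pi(Vh)=0$ and $\cJ(h)=\Var(h)>0$. Suppose that $\pi(VF)=0$. Then $r=F-\pi(F)h$ satisfies $\pi(r)=\pi(Vr)=0$, so it has integral zero on each of $E_0$ and $E_1$. Consequently,
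\begin{equation}\label{decomp}
\cJ(h,r)=0,\qquad\cN(F)=(1-v_1)\|r\mathbf 1_{E_1}\|^2+(1+v_0)\|r\mathbf 1_{E_0}\|^2.
\end{equation}
By Lemma \ref{lem-W}(ii), this applies to both $\xi$ and $\bar f$. On $E_1$ we have $h=\ell/p$, and $\xi=1$ by Lemma \ref{lem-W}(iii). It follows that
\[
\pi(\xi)=\frac p\ell,\qquad\xi=\frac p\ell\,h+r_*,\qquad r_*=0\ \text{ on }E_1.
\]

Suppose, for a contradiction, that $\mu:=\pi(\bar f)/\pi(\xi)>1$. Let $w=\bar f-\mu\xi$ and $w_j=w\mathbf 1_{E_j}$, so that $\pi(w)=\pi(Vw)=0$. Lemma \ref{lem-energy} gives $\cJ(\xi)\ge0$ and $\cJ(w)\ge0$. The latter means that $v_1\|w_1\|^2\ge v_0\|w_0\|^2$. By Lemma \ref{lem-window} and \eqref{decomp},
\begin{equation}\label{up}
\frac5{12}L\,\cN(\bar f)\le(1-\mu)\cJ(\xi)+v_0\langle r_*,w_0\rangle\le v_0\langle r_*,w_0\rangle.
\end{equation}
In particular, $\langle r_*,w_0\rangle\ge0$. On the other hand, \eqref{decomp} and \eqref{ids} give
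\begin{align}
\cN(\bar f)&=(1-v_1)\|w_1\|^2+(1+v_0)\|\mu r_*+w_0\|^2\nonumber\\
&\ge\mu^2\|r_*\|^2+2\mu\langle r_*,w_0\rangle+\sigma^{-2}\|w_0\|^2\label{low}\\
&\ge2\mu\left(1+\sigma^{-1}\right)\langle r_*,w_0\rangle.\nonumber
\end{align}
Combining this with \eqref{up} and \eqref{ids}, we find $\mu\langle r_*,w_0\rangle\le\langle r_*,w_0\rangle$. Hence $\langle r_*,w_0\rangle=0$. Then $\cN(\bar f)=0$ by \eqref{up}, and $r_*=0$ by \eqref{low}. But now $\cJ(\xi)>0$, so the middle term of \eqref{up} is negative. This is impossible.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-line}]
The right-hand side of \eqref{line} is continuous in $x$. It therefore suffices to bound the probability of the event $\{\sup_t(S_t-\alpha t)>x\}=\{W>\theta x\}$.

Let $g$ be an indicator. For all $y\ge0$ we have $\PP_\pi(W>y)\le\pi(\xi)=p/\ell$. For $y\ge L$, Lemma \ref{lem-mean} with $y_0=y-L$ gives
\[
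e^{y-L}\,\PP_\pi(W>y)\le\pi(\bar f)\le p/\ell.
\]
Taking $y=\theta x$ proves the bound.

For general $g$, let $U_t$ be an independent stationary process on $[0,1]$ that is redrawn uniformly at rate $n\ge1$. The semigroup of $(X_t,U_t)$ is a tensor product, so its norm on centered functions is at most $e^{-t}$. Hence \eqref{gap} holds for this process. The indicator $\mathbf 1_{\{u<g(i)\}}$ has mean $p$, and its centered integral $S^{(n)}_t$ obeys the bound just proved.

Given $X$, the variables $\mathbf 1_{\{U_s<g(X_s)\}}-g(X_s)$ are centered, with covariances bounded by $e^{-n|s-s'|}$. Thus $\EE_\pi[(S_t^{(n)}-S_t)^2]\le2t/n$. For every finite set $T$ of times it follows that
\[
\PP_\pi\Big(\max_{t\in T}(S_t-\alpha t)>x\Big)\le\liminf_{n\to\infty}\PP_\pi\Big(\max_{t\in T}(S^{(n)}_t-\alpha t)>x\Big).
\]
Letting $T$ increase to the nonnegative rationals completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-main}]
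If $\alpha\ge q$, then $S_t\le\alpha t$ and the event is empty. Let $\alpha<q$. On $[0,1]$, the function $\sigma(1-\sigma)^2(1+\sigma)$ is largest at $\sigma=(\sqrt{17}-1)/8$, where it is less than $0.202$. Therefore
\[
4\ell d=\tfrac{24}5\,\sigma(1-\sigma)^2(1+\sigma)<1,
\]
and so $p/\ell\le e^{-\alpha/\ell}\le e^{-4\alpha d}$. Since $\ell(1-\ell)\le\frac14$, the right-hand side of \eqref{line} is at most
\[
\exp\{-4\alpha d-4\alpha(x-d)_+\}\le e^{-4\alpha x}.\qedhere
\]
\end{proof}

\subsection{Stopping times}\label{s33}

We use the classical link between optimal stopping and obstacle problems \cite{BL}. The main point is to apply the spectral gap to every truncation of the solution. For this we need the inequality
\begin{equation}\label{trunc}
\langle f_+,\cA f\rangle\le-\Var(f_+),\qquad f\in\cD(\cA).
\end{equation}
It follows on dividing
\[
\langle f_+,P_tf-f\rangle\le\langle f_+,P_tf_+-f_+\rangle\le(e^{-t}-1)\Var(f_+)
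\]
by $t$ and letting $t\to0$.

For $\beta>0$, put
\[
k=2+\frac2\beta,\qquad\kappa=k^{1/(k-1)},\qquad\Phi(z)=\frac{z^k-kz+k-1}{k(k-1)}\quad(z\ge1).
\]
Then $K(\beta)=(1+\beta)\kappa$. Direct computation gives
\begin{equation}\label{Phi}
\Phi(1)=\Phi'(1)=0,\quad\Phi''\ge1,\quad z\Phi'=k\Phi+z-1,\quad\Phi(\kappa)=\frac1k,\quad\Phi'(\kappa)=1.
\end{equation}
We claim that
\begin{equation}\label{Kbounds}
1+2\beta\le K(\beta)\le1+2\beta+\sqrt\beta.
\end{equation}
By \eqref{Phi}, $(\kappa-1)^2\le2/k=\beta/(1+\beta)$, which gives the upper bound. The lower bound says that $\log k-(k-1)\log(1+2/k)\ge0$. This expression vanishes at $k=2$. With $s=2/k\le1$, its derivative in $k$ is $\frac{3s}{2(1+s)}-\log(1+s)$, which is nonnegative because $\log(1+s)\le s/\sqrt{1+s}$.

\begin{lemma}\label{lem-stop}
Let $V$ be any measurable function with $V\ge-\beta$, $\sup V<1$ and $\pi(1/(1-V))\le1$. Then $\EE_\pi[e^{Z_\tau};\tau<\infty]\le K(\beta)$ for every stopping time $\tau$.
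\end{lemma}

\begin{proof}
\emph{Step 1: the obstacle problem.} Replace $(V,\beta)$ by $(V-\zeta,\beta+\zeta)$ with $\zeta>0$. The original claim follows as $\zeta\to0$, by monotone convergence and the continuity of $K$. By \eqref{Npos}, we now have $\Var(f)-\pi(Vf^2)\ge\zeta\|f\|^2$.

The Feynman--Kac semigroup $T_tf(i)=\EE_i[e^{Z_t}f(X_t)]$ has generator $\cA+V$. By \eqref{gap}, $\|T_t\|\le e^{-\zeta t}$. Hence $R=-(\cA+V)^{-1}$ is a bounded operator, and $\langle R\varphi,\varphi\rangle\ge0$ for all $\varphi$.

We use the following theorem of Browder, Hartman and Stampacchia \cite[Chapter III]{KS}. If $\mathcal C$ is a nonempty, bounded, closed, convex subset of a Hilbert space and $B$ is a continuous monotone map, then there is $\varphi\in\mathcal C$ with $\langle B\varphi,\varphi'-\varphi\rangle\ge0$ for all $\varphi'\in\mathcal C$. Take $\mathcal C=\{\varphi:0\le\varphi\le\beta\}$ and $B\varphi=R\varphi-1$. The function $u=R\varphi\in\cD(\cA)$ then satisfies
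\[
(\cA+V)u=-\varphi,\qquad\varphi=0\ \text{ on }\{u>1\},\qquad\varphi=\beta\ \text{ on }\{u<1\}.
\]
On $\{u<1\}$ we have $(\cA+V)(1-u)=V+\beta\ge0$. So \eqref{trunc} gives
\[
0\le\langle(1-u)_+,(\cA+V)(1-u)\rangle\le-\zeta\|(1-u)_+\|^2.
\]
Thus $u\ge1$, and $\varphi$ vanishes outside $\{u=1\}$.

Since $T_tu=u-\int_0^tT_s\varphi\dd s\le u$, the process $e^{Z_t}u(X_t)$ is a supermartingale under $\PP_\pi$. Apply optional stopping to the dyadic upper approximations of $\tau$. The continuity of $Z_t$ and Fatou's lemma then yield
\[
\EE_\pi[e^{Z_\tau};\tau<\infty]\le c:=\pi(u).
\]
It remains to bound $c$. Let $\omega=\pi(\varphi)/\beta$, which lies in $(0,1]$ because $u\ne0$. If $\omega=1$, then $u=1$ and we are done. So assume $\omega<1$. For $y\ge1$, put
\[
\chi=(y-u)_+,\qquad H(y)=\pi(\chi),\qquad G(y)=\pi(\chi^2).
\]

\emph{Step 2: an upper bound for $G$.} Applying \eqref{gap} to $u$ gives $\pi((1-V)u^2)\le c^2+\beta\omega$. Also, pointwise,
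\[
(1-V)u^2+\frac{(1+\beta)^2y^2}{1-V}\ge2(1+\beta)yu+(1+\beta)\chi^2.
\]
For $u\ge y$ this is the arithmetic--geometric mean inequality. For $u<y$, the left-hand side is a decreasing function of $1-V\in(0,1+\beta]$, and equality holds at the right endpoint. Integrating, we get $(1+\beta)G(y)\le\beta\omega+((1+\beta)y-c)^2$. As $G$ is nondecreasing, this improves to
\begin{equation}\label{Gup}
(1+\beta)G(y)\le\beta\omega+\big((1+\beta)y-c\big)_+^2.
\end{equation}

\emph{Step 3: a lower bound for $G$.} Applying \eqref{trunc} to $y-u$ gives
\[
G-H^2\le\langle\chi,\cA u\rangle\le\beta\pi(u\chi)-\beta\omega(y-1)=\beta(yH-G)-\beta\omega(y-1).
\]
Introduce the locally Lipschitz functions
\[
z(y)=\frac{y-H(y)-\omega}{1-\omega},\qquad Y(y)=\frac{G(y)-H(y)^2}{2\omega(1-\omega)}.
\]
In these variables, the last inequality reads $kY+z-1\le zH/\omega$. The function $z$ is nondecreasing, since $y-H(y)=\pi(\min\{u,y\})$. Moreover, $G'=2H$ implies $Y'=(H/\omega)z'$. Hence
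\[
zY'\ge(kY+z-1)z'\quad\text{almost everywhere},\qquad z(1)=1,\qquad Y(1)=0.
\]
By \eqref{Phi}, $z^{-k}(Y-\Phi(z))$ is nondecreasing and vanishes at $y=1$. Using the tangent to $\Phi$ at $\kappa$, we obtain $Y\ge\Phi(z)\ge1/k+z-\kappa$. Together with $H^2\ge2\omega H-\omega^2$, this gives
\[
G(y)\ge\frac{2\omega(1-\omega)}k+2\omega\big(y-\omega-(1-\omega)\kappa\big)-\omega^2.
\]

Now take $y=2\omega+(1-\omega)\kappa$. Since $2/k=\beta/(1+\beta)$, we get $(1+\beta)G(y)\ge\beta\omega+\omega^2$. Comparison with \eqref{Gup} shows that $(1+\beta)y-c\ge\omega$. By \eqref{Kbounds},
\[
c\le(1-\omega)K(\beta)+\omega(1+2\beta)\le K(\beta).\qedhere
\]
\end{proof}

\begin{proof}[Proof of \eqref{stop} and \eqref{stop2}]
For $\theta>0$, the number $\Lambda=\Lambda(\theta)$ lies in $(0,\theta)$ and solves $\Lambda-\theta p=\Lambda(\theta-\Lambda)$. Thus $(v_0,v_1)=(\Lambda,\theta-\Lambda)$ is critical, and $V=\theta g-\Lambda$. Lemma \ref{lem-stop} with $\beta=\Lambda$ gives \eqref{stop}. Since $\Lambda\le\theta p+\theta^2/4$, the same lemma with $\beta=\theta$ gives \eqref{stop2}. For $\theta<0$, replace $g$ by $1-g$.
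\end{proof}

\begin{proof}[Proof of Corollary \ref{cor-mix}]
Integrate $\exp\{\theta S_t-\theta^2t/4\}$ against the centered normal law with variance $2/t_0$. The result is the continuous process
\[
M_t=\sqrt{\frac{t_0}{t+t_0}}\exp\left\{\frac{S_t^2}{t+t_0}\right\}.
\]
Let $\tau=\inf\{t:M_t\ge1/\delta\}$. The event in question is $\{\tau<\infty\}$. By \eqref{stop2}, \eqref{Kbounds} and Jensen's inequality,
\[
\delta^{-1}\PP_\pi(\tau<\infty)\le1+2(2/t_0)^{1/2}+(2/t_0)^{1/4}\le1+5t_0^{-1/4}.\qedhere
\]
\end{proof}

\subsection{The extremal chains}\label{s34}

We complete the proof of Theorem \ref{thm-stop} by showing that the constant in \eqref{stop} is optimal. The construction attaches a rarely visited path to the two-state chain.

Keep $(v_0,v_1)=(\Lambda,\theta-\Lambda)$, and define $k$ and $\kappa$ with $\beta=v_0$. Fix $n\ge2$, $0<\rho<1$ and $0<\eta<q/2$. Put $m_j=(1-\rho)\rho^{j-1}$ for $1\le j<n$, and $m_n=\rho^{n-1}$. On $E=\{-1,0,\ldots,n\}$, let $g=\mathbf 1_{\{-1\}}$ and
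\[
\pi(-1)=p,\qquad\pi(0)=q-\eta,\qquad\pi(j)=\eta m_j\quad(j\ge1).
\]
The nonzero jump rates are $Q(-1,0)=q-2\eta$, $Q(0,-1)=pq/(q-\eta)$ and, for $j\ge1$,
\[
Q(i,j)=2\pi(j)\quad(i<j),\qquad Q(j,j-1)=\frac{2\pi(\{i<j\})\,\pi(\{i\ge j\})}{\pi(j)}.
\]
The flows into and out of each set $\{i<j\}$ are equal, so $\pi$ is invariant. For $i\ne j$ we have $\pi(i)Q(i,j)+\pi(j)Q(j,i)\ge2\pi(i)\pi(j)$, which implies \eqref{gap}. Equality holds in \eqref{gap} for $f=g$, so the spectral gap is $1$.

Let $\tau$ be the hitting time of $n$, and put $u_i=\EE_i[e^{Z_\tau}]$ and $\bar u=\sum_{j=1}^nm_ju_j$. By \eqref{stop}, $u_{-1}$ and $u_0$ stay bounded as $\eta\to0$. Also $u_j\le\max\{1,u_0\}$ for $j\ge1$, because $V<0$ until the chain reaches $0$ or $n$. We have $u_n=1$, and $(Q+V)u=0$ at all other states. At $-1$ and $0$ these equations read
\begin{align*}
q(u_0-u_{-1})+v_1u_{-1}+2\eta(\bar u-u_0)&=0,\\
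\frac{pq}{q-\eta}(u_{-1}-u_0)-v_0u_0+2\eta(\bar u-u_0)&=0.
\end{align*}
Multiply them by $v_0$ and $v_1$ respectively, and add. Using criticality and dividing by $\eta$, we obtain
\[
2(v_0+v_1)(u_0-\bar u)=\frac{v_1p}{q-\eta}(u_{-1}-u_0).
\]

Let $\eta\to0$ along a sequence on which all the $u_i$ converge, and keep the same notation for the limits. The equation at $0$ gives $p(u_{-1}-u_0)=v_0u_0$. Hence $\EE_\pi[e^{Z_\tau}]$ tends to $(1+v_0)u_0$. By \eqref{crit}, the last display becomes $u_0-\bar u=u_0/k$. For $1\le j<n$, the rate $Q(j,j-1)$ tends to $2/(1-\rho)$, so $u_j=u_0(1+v_0(1-\rho)/2)^{-j}$. Therefore
\[
\left(1-\frac1k-\Sigma_n\right)u_0=\rho^{n-1},\qquad\Sigma_n=\sum_{j=1}^{n-1}\frac{(1-\rho)\rho^{j-1}}{(1+v_0(1-\rho)/2)^{j}}.
\]

Finally, take $\rho=e^{-s_*/n}$ with $s_*=(k-2)\log\kappa$, and let $n\to\infty$. Then $\rho^{n-1}\to\kappa/k$. Since $v_0/2=1/(k-2)$,
\[
\Sigma_n\to\int_0^{s_*}e^{-s(k-1)/(k-2)}\dd s=1-\frac2k.
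\]
Thus $u_0\to\kappa$ and $(1+v_0)u_0\to K(v_0)$, as required.\qed

\section{Extensions to Processes with a Singular-Value Gap}\label{sec4}

The spectral gap sees only the symmetric part of the generator. Following \cite{Chatterjee,HL}, define the singular-value gap by
\[
\gamma=\inf\{\|\cA f\|:\ f\in\cD(\cA),\ \|f\|=1,\ \pi(f)=0\}.
\]
The Cauchy--Schwarz inequality gives $\gamma\ge\lambda$, and equality holds for reversible processes. For the chain that jumps from $i$ to $i+1$ modulo $n$ at rate $1$, the gap $\lambda$ has order $n^{-2}$, whereas $\gamma$ has order $n^{-1}$. For uniform rotation on a circle, $\lambda=0<\gamma$.

\begin{theorem}\label{thm-sv}
Suppose that $\gamma>0$. For every measurable $g:E\to[a,b]$ and all $\alpha,x>0$,
\[
\PP_\pi\left(\exists\, t\ge0:\ S_t\ge x+\alpha t\right)\le3\exp\left\{-\frac{4\gamma\alpha x}{(b-a)^2}\right\}.
\]
In particular, the event in Corollary \ref{cor-max} has probability at most $3\exp\{-\gamma t\varepsilon^2/(b-a)^2\}$.
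\end{theorem}

\begin{proof}
We may assume that $[a,b]=[0,1]$, $\gamma=1$, $0<p<1$ and $\ell=p+\alpha<1$. Put
\[
v_1=4\alpha(q-\alpha)\le q^2,\qquad v_0=\frac{pv_1}{q-v_1}.
\]
This pair is critical, and $v_1\le q^2$ implies $v_0^2\le v_1<1$. Moreover, $4\ell(1-\ell)\le1$ implies $v_0\le4\alpha\ell$. The function $V$ in \eqref{V} therefore satisfies $V\ge4\alpha(g-\ell)$, and so $Z_t\ge4\alpha(S_t-\alpha t)$. It suffices to prove that $e^y\PP_\pi(W>y)\le3$ for all $y>0$.

The kernel of $\cA$ again consists of the constants, so Lemma \ref{lem-W} applies. Write $u(i)=\EE_i[e^{\min\{W,y\}}]$ as $u=u_1+u_2$, where
\[
u_1(i)=\EE_i[e^W;\,0<W\le y],\qquad u_2(i)=\PP_i(W=0)+e^y\PP_i(W>y).
\]
The lemma gives
\[
\cA u=-Vu_1,\qquad\pi(Vu_1)=0,\qquad\pi(Vu_2)=\pi(V)=-v_0v_1.
\]
Since $\gamma=1$, we have $\Var(u)\le\pi(V^2u_1^2)$. The function $w=\sqrt{1-V^2}\,u_1+u_2$ satisfies $w^2\le u^2-V^2u_1^2$. Hence $\|w\|\le\pi(u)$.

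Define
\[
\psi_1=\sqrt{\frac{1+v_1}{1-v_1}},\qquad\psi_0=\sqrt{\frac{1-v_0}{1+v_0}},\qquad\psi=\sqrt{\psi_1^2g+\psi_0^2(1-g)}.
\]
Then $\|\psi\|=1$ by \eqref{crit}. The convexity of $s\mapsto(1+s)/(1-s)$ and the concavity of the square root give
\[
\psi\sqrt{1-V^2}\ge1+V,\qquad\psi\ge\frac{v_0\psi_1+v_1\psi_0+(\psi_1-\psi_0)V}{v_0+v_1}.
\]
Inserting these bounds into $\langle\psi,w\rangle\le\pi(u_1)+\pi(u_2)$, we obtain
\[
\left(\frac{\psi_1-1}{v_1}-\frac{1-\psi_0}{v_0}\right)\pi(u_2)\le\psi_1-\psi_0.
\]
The two fractions equal $\psi_j-1+2/(1+\psi_j)$ for $j=1$ and $j=0$ respectively. Dividing by $\psi_1-\psi_0$ gives
\[
\left(1-\frac2{(1+\psi_0)(1+\psi_1)}\right)\pi(u_2)\le1.
\]
Finally, $\psi_0\ge1-v_0$ and $\psi_1\ge1+v_1\ge1+v_0^2$, so
\[
(1+\psi_0)(1+\psi_1)\ge(2-v_0)(2+v_0^2)=3+(1-v_0)(1-v_0+v_0^2)\ge3.
\]
Therefore $e^y\PP_\pi(W>y)\le\pi(u_2)\le3$.
\end{proof}

\begin{remark}
The exponent in Theorem \ref{thm-sv} is optimal by Example \ref{ex-two}. We do not claim that the factor $3$ is optimal. For an indicator with $\pi(g)=\frac12$, the fixed-time bounds of \cite[Theorem 3.4]{HL} and \cite[Corollary 3.2]{Zhu} have the exponents
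\[
\frac{\gamma t\varepsilon^2}{2\sqrt{1+\varepsilon^2}}\qquad\text{and}\qquad\frac{\gamma t\varepsilon^2}{16+8\varepsilon},
\]
while Theorem \ref{thm-sv} gives $\gamma t\varepsilon^2$ uniformly in time. Those bounds take the variance into account, and they can be better when it is small.
\end{remark}

\end{document}
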